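# Conditional Hardness of Robust Estimators on and near Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernholt showed that nine robust estimators are NP-hard to compute, and asked whether this matters for the data sets met in practice. We prove hardness on typical inputs, for $n$ points in $d$ dimensions and any fixed $0<\gamma<1/2$. Unless NP ⊆ P/poly, LMS, LQS, LTS, LTA and CM (with an eventually constant loss) are hard near *every* sufficiently large generic data set: replacing $d^\gamma$ points is enough, and $d^{1+\gamma}$ points for MVE. Unless NP = RP, LMS, LQS, LTS, LTA, MVE and MCD are hard on a Gaussian sample with $n^{1/2+\gamma}$ outliers fixed in advance, when $n$ is a large polynomial in $d$. Under the Learning with Errors assumption, five estimators need no outliers at all. In stated polynomial ranges of $n$, every exact algorithm for LMS, LQS, MVE, Projection Depth or Stahel-Donoho takes superpolynomial time on almost all Gaussian samples.

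**Keywords:** robust statistics, complexity theory, average-case complexity, Learning with Errors

## 1 Introduction

High-breakdown estimators are usually defined by nonconvex optimization problems. Bernholt [4] established NP-hardness for the following ones:

- Least Median and Least Quantile of Squares (LMS, LQS)
- Least Trimmed Squares and Least Trimmed Absolute Deviation (LTS, LTA)
- Constrained M estimator (CM)
- Minimum Volume Ellipsoid and Minimum Covariance Determinant (MVE, MCD)
- Projection Depth and Stahel-Donoho (PD, SD)

His reductions test whether at least half of the points lie exactly on a hyperplane, which does not happen with noisy data. In Figure 1 of [4] he asks whether the hard inputs overlap the practical ones, and whether the running time on practical inputs is affected.

Much more is known about the worst case. Bernholt and Fischer [5] treat the MCD. Erickson, Har-Peled and Mount [13] and Mount et al. [20] give algorithms and conditional lower bounds for LMS and LTS in fixed dimension. Exact-fit problems are hard to approximate [18, 6], and so are subspace recovery and small covering ellipsoids under the Small Set Expansion hypothesis [19, 14]. In all these lower bounds, the reduction chooses the whole data set. For contaminated Gaussian samples, other estimators recover the model parameters approximately in polynomial time [11]. One might therefore hope that the classical estimators are also tractable there.

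We show that they are not. In our theorems the reduction controls only a few of the points, or none. The table lists the results, and a dash means that no claim is made.

| | Points replaced in any generic data set (Theorem 4.3, NP ⊄ P/poly) | Fixed outliers in a large Gaussian sample (Theorem 5.1, NP ≠ RP) | Size of a clean Gaussian sample (Theorem 6.1, LWE) |
|---|---|---|---|
| LMS, LQS | $d^\gamma$ | $n^{1/2+\gamma}$ | $n\ge d^{1+\gamma}$ |
| LTS, LTA | $d^\gamma$ | $n^{1/2+\gamma}$ | – |
| CM, eventually constant loss | $d^\gamma$ | – | – |
| MVE | $d^{1+\gamma}$ | $n^{1/2+\gamma}$ | $n\ge d^{3+\gamma}$ |
| MCD | – | $n^{1/2+\gamma}$ | – |
| PD | – | – | $n\ge d^{1+\gamma}$ |
| SD | – | – | $d^{1+\gamma}\le n\le d^2/2$ |

The last column concerns algorithms that never return a wrong answer. PD and SD are based on the median and the MAD.

Several ideas come from earlier work. The paired equations in Section 4 follow Bernholt's paired points, and the use of advice follows Bruck and Naor [7]. Hidden periodic structure in Gaussian samples was tied to lattice problems by Bruna, Regev, Song and Tang [8], and to LWE by Gupte, Vafa and Vaikuntanathan [17]. The closest applications known to us concern agnostic learning [12, 23]. Lower bounds for certification by undetectable planting appear in [3]. In Section 6 we align the periodic structure with an almost optimal slab or sphere, so that it gains to first order and costs only to second order.

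Section 2 explains the assumptions and Section 3 the consequences for algorithms. The three theorems are proved in Sections 4 to 6. We use the following notation:

- $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1/2)$ are fixed rationals, and $d$ is large.
- $h$ is the number of points an estimator retains. Any $h$ with $|h-(1-\varepsilon)n|\le d$ is allowed, so LMS is a case of LQS.
- $r_i(\beta)=y_i-\beta^\top(x_i,1)$ is the residual of $(x_i,y_i)\in\mathbb R^{d-1}\times\mathbb R$, and $r_{(i)}(\beta)$ is the $i$-th smallest absolute residual.
- $\Phi$ is the standard normal distribution function, $\mathbb B$ is the unit ball, and $x_+=\max(x,0)$.
- $O^*(\cdot)$ hides factors polynomial in $d$.

## 2 Some notes on hardness for typical inputs

A *Gaussian sample* consists of $n$ independent points from $N(0,I_d)$, rounded to multiples of $2^{-n^2}$. Here $n=n(d)\ge d$ is polynomially bounded and efficiently computable. By equivariance, the choice of mean and covariance is only a normalization. A quantity is *negligible* if it is $d^{-\omega(1)}$. Rounding has a negligible effect on probabilities of convex sets and on the MCD objective, and we suppress it in such estimates.

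A regression estimator returns an optimal hyperplane. For CM we ask only for the optimal value up to $1/n^2$. MCD and MVE return an optimal subset, from which the MVE volume is obtained to polynomially many bits by convex programming.

**Definition 2.1 (Errorless algorithm)** *An algorithm is errorless if, on every input, it either answers correctly or gives up.*

Any exact algorithm, such as branch and bound, becomes an errorless polynomial-time algorithm when it is stopped after polynomially many steps.

**Definition 2.2 (LWE assumption)** *Let $q\in[\kappa^3,2\kappa^3]$ be prime. Let $\chi$ be the rounded Gaussian distribution of width $3\sqrt\kappa$, truncated to $[-\kappa,\kappa]$, and draw $s\sim\chi^\kappa$. An LWE sample is a pair $(a,\ a^\top s+e \bmod q)$, with $a$ uniform in $\mathbb Z_q^\kappa$ and $e\sim\chi$. The assumption is that no randomized polynomial-time algorithm distinguishes polynomially many such samples from uniform pairs with non-negligible advantage.*

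A distinguisher would give a quantum algorithm approximating worst-case lattice problems within polynomial factors [22]. For the short secret, see [2].

We use the following consequence of the Vapnik–Chervonenkis and bounded differences inequalities [10].

**Lemma 2.3** *Take $N$ independent points from any distribution on $\mathbb R^d$. With probability at least $1-e^{-d}$, empirical and true probabilities differ by $O(\sqrt{d/N})$ for all halfspaces and slabs. With the same probability, they differ by $O(d/\sqrt N)$ for all sets given by at most two quadratic inequalities.*

Two elementary facts about $N(0,I_d)$ are also needed:

- **(F1)** For every $\beta$, $\Pr(|r(\beta)|\le w)\le 2\Phi(w)-1$, with equality for $\beta=0$.
- **(F2)** Among sets of a given volume, the centered ball has the largest probability.

## 3 Consequences for the design of algorithms

Bernholt considers a search heuristic equipped with a test for optimality, and observes that an efficient test cannot work on all inputs. It might still work on most of them. However, a polynomial-time heuristic with a sound polynomial-time test is an errorless algorithm. Under LWE, Theorem 6.1 says that for LMS and MVE it almost never succeeds on clean Gaussian samples of the stated sizes.

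This does not mean that heuristics give statistically poor estimates. The obstruction is at a fine scale. For LQS, Theorem 6.1 excludes the approximation factor $1+d^{-\gamma}$, and for large samples no constant factor can be excluded.

**Proposition 3.1** *For every $\eta>0$ there are a constant $C$ and an errorless polynomial-time $(1+\eta)$-approximation of the LQS value that answers with probability $1-o(1)$ on Gaussian samples with $n\ge d^C$.*

*Proof.* We use moment matching, as in [16]. The normal law is determined by its moments. So for every $\eta_1>0$ there are $k$ and $\eta_2>0$ such that matching its first $k$ moments within $\eta_2$ forces a distribution function to be uniformly within $\eta_1$ of $\Phi$.

Give up unless $n\ge d^C$ and all sample moments of degree at most $k$ are within $\eta_2d^{-k}$ of the Gaussian ones. For large $C$, Gaussian samples pass by Chebyshev's inequality. If a data set passes, each of its unit projections is within $\eta_1$ of $\Phi$. By (F1), the hyperplane $\beta=0$ is then optimal up to a factor $1+O(\eta_1)$. □

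## 4 NP-hardness near every generic data set

**Definition 4.1 (Generic data)** *A rational data set is generic for regression if any $d$ of the vectors $(x_i,1)$ are linearly independent, and no hyperplane gives $d+2$ points the same absolute residual. It is generic for MVE if no nonzero polynomial of degree at most two vanishes on $\binom{d+2}{2}$ of its points.*

These conditions fail only on the zero sets of $2^{O(n)}$ nonzero polynomials of polynomial degree. By the Schwartz–Zippel argument, a Gaussian sample is generic except with negligible probability.

**Definition 4.2 (Set Splitting)** *Given $t$ triples in $\{1,\dots,m\}$, is there a two-coloring of the elements with no monochromatic triple? We call $u=1+m+t$ the size of the instance.*

This problem is NP-complete [15].

**Theorem 4.3** *Consider LMS, LQS, LTS, LTA, MVE, or CM with a loss that is constant outside a bounded interval. Let $X$ be any generic data set with $n\ge 8d/\varepsilon$ points, or $n\ge8d^2/\varepsilon$ for MVE, and let $22u^2\le d$.*

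*Then Set Splitting of size $u$ reduces in polynomial time to computing the estimator on data sets that differ from $X$ in at most $2u$ points, or $44du^2$ points for MVE. The reduction uses $X$ and an advice string of polynomial length that depends only on $X$, $m$ and $t$.*

Now take any sequence of such data sets $X_d$ of bit size polynomial in $d$. Suppose a polynomial-time algorithm is correct whenever at most $d^\gamma$ points of $X_d$ are replaced, or $d^{1+\gamma}$ points for MVE. Choosing $d$ as a large power of $u$ gives NP ⊆ P/poly.

In the proof, "poly" means polynomial in the bit size of $X$. The reduction deletes a fixed set of at most $\varepsilon n/4$ points, leaving $X'$, and inserts equally many new ones.

### 4.1 LMS, LQS, LTS and LTA

These estimators minimize $r_{(h)}$, $\sum_{i\le h}r_{(i)}^2$ or $\sum_{i\le h}r_{(i)}$. Consider the following $2u-1$ linear equations, arranged in $u$ groups:

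- the single equation $z_0=0$;
- for each element $i$, the pair $z_0+z_i=0$ and $z_0+z_i=1$;
- for each triple $\{i,k,l\}$, the pair $z_0+z_i+z_k+z_l=1$ and $z_0+z_i+z_k+z_l=2$.

A splitting gives a 0/1 vector that satisfies $u$ equations exactly. Call an equation *fitted* if it holds up to $1/10$. At most one equation per group can be fitted. If $u$ are fitted, rounding $z_1,\dots,z_m$ gives a splitting, since each rounded triple sum is within $0.8$ of 1 or 2.

Given $\hat\beta$ and $\eta,\Lambda>0$, represent the equation $z_0+a^\top z=b$ by the point
$$x=(\Lambda a,0,\dots,0),\qquad y=\hat\beta^\top(x,1)+\Lambda\eta b .$$
In the variables $z_i=(\beta_i-\hat\beta_i)/\eta$ and $z_0=(\beta_d-\hat\beta_d)/(\Lambda\eta)$, its residual is
$$\Lambda\eta\,(b-z_0-a^\top z).\tag{1}$$

Let $v_j$ be the optimal value on $X'$ when $j$ points are retained. Put $j=h-u$, so that $d+2\le j<|X'|$.

We claim that $v_j<v_{j+1}$. Take an optimal fit to $j+1$ points and drop a point of largest absolute residual, which is positive by genericity. This lowers the LTS and LTA objectives. For LQS, at most $d$ remaining points have the largest absolute residual. Their vectors $(x_i,1)$ are independent, so a small change of $\beta$ lowers all these residuals at once.

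The values $v_j,v_{j+1}$ and a minimizer $\hat\beta$ for $v_j$ come from linear programs or least squares problems. Hence they are rational of polynomial size. They form the advice. Choose $\eta=2^{-\rm poly}$ sufficiently small, and then $\Lambda$ with $\Lambda\eta/10>\max(1,v_{j+1})$.

**Claim 4.4** *The new data set has optimal value below $v_{j+1}$ if and only if a splitting exists.*

*Proof.* Given a splitting $z$, take $\beta=\hat\beta+\eta(z,0,\dots,0)$. Then $u$ new points have residual zero. The objective on $j$ old points is at most $v_j+\eta2^{\rm poly}<v_{j+1}$.

If there is no splitting, every $\beta$ fits at most $u-1$ equations. Any $h$ points then include $j+1$ old points or an unfitted new point. By (1), the objective is at least $v_{j+1}$ in both cases. □

### 4.2 CM estimator

Let $\rho$ be even, continuously differentiable and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(r)=\rho_\infty>0$ for $|r|\ge c$. The CM estimator minimizes $\log\sigma+\frac1n\sum\rho(r_i/\sigma)$ subject to $\frac1n\sum\rho(r_i/\sigma)\le\varepsilon\rho_\infty$. For $0\le e\le u$, put
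$$A_e(\beta,\sigma)=\frac1n\Big(e\rho_\infty+\sum_{i\in X'}\rho\big(r_i(\beta)/\sigma\big)\Big),\qquad V(e)=\inf\{\log\sigma+A_e:\ A_e\le\varepsilon\rho_\infty\}.$$
Raising $e$ shrinks the feasible set and raises the objective. Thus $V(u)\ge V(u-\frac12)+\rho_\infty/(2n)$.

The pair $\beta=0$, $\sigma=2^{\rm poly}$ is feasible, so $V(e)\le{\rm poly}$. A feasible pair has at least $d+2$ absolute residuals below $c\sigma$. By genericity, nearly optimal pairs therefore satisfy $2^{-\rm poly}\le\sigma\le2^{\rm poly}$ and $|\beta|\le2^{\rm poly}$.

Take a feasible pair within $\rho_\infty/(8n)$ of $V(u-\frac12)$, and round its $\beta$ to obtain $\hat\beta$. Insert the points of Section 4.1 with $\Lambda\eta/10\ge c\exp V(u)$. Make $\eta=2^{-\rm poly}$ and the rounding error so small that passing to $\hat\beta+\eta(z,0,\dots,0)$, for any 0/1 vector $z$, changes the sum over $X'$ by at most $\rho_\infty/2$.

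If a splitting exists, only $u-1$ new residuals are nonzero. The optimum is then at most $V(u-\frac12)+\rho_\infty/(8n)$.

Otherwise, at least $u$ new points have loss $\rho_\infty$ whenever $\log\sigma\le V(u)$. Larger $\sigma$ gives an objective above $V(u)$ in any case. So the optimum is at least $V(u)$. A threshold between the two bounds completes the advice.

### 4.3 MVE estimator

The MVE is a smallest ellipsoid containing $h$ points. We first build hard instances arbitrarily close to the unit sphere.

**Lemma 4.5** *Let $22u^2\le d$, and let $\delta\le d^{-C}$ be a positive rational, where $C$ is a large constant. One can construct in polynomial time a multiset $Y$ of at most $44du^2$ points and a number $u^*$, with $|Y|$ and $u^*$ depending only on $d,m,t$, such that:*

- *If a splitting exists, some ellipsoid of volume $(1+O(d\delta^2))\operatorname{vol}\mathbb B$ contains $(1-2\delta)\mathbb B$ and $u^*$ points of $Y$.*
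- *Otherwise, every ellipsoid of volume at most $(1+\delta^{3/2})\operatorname{vol}\mathbb B$ contains fewer than $u^*$ points of $Y$.*

*Proof.* We use the following unit vectors $a$. Here $\deg i$ counts the triples containing $i$, and is zero for $i>m$.

| direction $a$ | weight $\omega_a$ | step $s_a$ |
|---|---|---|
| $\pm e_i$, $i\le2m$ | $4(t+1-\deg i)$ | $1$ |
| $\pm e_i$, $i>2m$ | $4(t+1)$ | $0$ |
| $(\pm e_i\pm e_k\pm e_l)/\sqrt3$, for each triple | $3$ | $1/3$ |

With these weights, the directions have mean zero and covariance $I/d$. Let
$$K=\sum_a\omega_as_a=16m(t+1)-16t\le4u^2.$$
For each $a$, take $K$ copies of the *anchor* $(1-\delta s_a)a$ and $\omega_as_a$ copies of the *outer point* $(1+\delta s_a)a$. Round each location by at most $\delta^2$. With $J\le10d$ directions, put $u^*=KJ+K/2$.

Given a splitting $z\in\{\pm1\}^m$, let $B=\operatorname{diag}(z,-z,0)$. Then $a^\top Ba=\pm s_a$ for all $a$. Also $\sum\omega_a\,a^\top Ba=0$, since $\operatorname{tr}B=0$. For a suitable constant $C'$, the ellipsoid $x^\top(I-2\delta B)x\le1+C'\delta^2$ therefore contains all anchors and half of the outer points. It has the other stated properties.

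Conversely, let $E$ have volume at most $(1+\delta^{3/2})\operatorname{vol}\mathbb B$ and contain $u^*$ points. Then it contains all anchors and at least half of the outer points. Write $E=\{f\le1\}$ with $f(x)=(x-c)^\top A(x-c)$, so that $\det A\ge1-2\delta^{3/2}$.

The weighted mean $\bar x$ of the anchors is $O(\delta)$. Averaging $f$ over the anchors gives
$$(1-O^*(\delta))\operatorname{tr}A/d+(\bar x-c)^\top A(\bar x-c)\le1 .$$
So the eigenvalues of $A$ satisfy $\sum(\alpha_i-1-\log\alpha_i)=O^*(\delta)$. It follows that $A-I$ and $c$ are $O^*(\sqrt\delta)$.

On the unit sphere, write $f(a)=1-2\delta p(a)$ with $p(a)=a^\top Ba+g^\top a$ for some matrix $B$ and vector $g$. The weighted mean of $f(a)$ is at least $\operatorname{tr}A/d\ge(\det A)^{1/d}$. Hence the weighted mean of $p(a)$ is at most $\sqrt\delta$.

Let $b_a=s_a$ if $E$ contains the outer point in direction $a$, and $b_a=-s_a$ otherwise. Then $\sum\omega_ab_a\ge0$. Near $a$, the gradient of $f$ is $2a+O^*(\sqrt\delta)$, so $b_a\le p(a)+O^*(\sqrt\delta)$. Together with the bound on the mean of $p$, this forces
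$$p(a)=b_a+O^*(\sqrt\delta)=\pm s_a+o(1)\quad\text{for all }a.$$

Consider a triple $\{i,k,l\}$. Averaging $\operatorname{sign}(a_i)p(a)$ over its eight directions gives $|g_i|\le1/\sqrt3+o(1)$. But $g_i=(p(e_i)-p(-e_i))/2$ is within $o(1)$ of $\{0,\pm1\}$. So $g_i=o(1)$ and $B_{ii}=\pm1+o(1)$, and likewise for $k$ and $l$. Averaging $p$ itself gives $|B_{ii}+B_{kk}+B_{ll}|\le1+o(1)$. Thus the signs of the $B_{ii}$ form a splitting. □

**Lemma 4.6** *Let $v_j$ be the least volume of an ellipsoid containing $j$ points of $X'$. For $\binom{d+2}2\le j<|X'|$, we have $v_j\le(1-2^{-\rm poly})v_{j+1}$.*

*Proof.* Let $S$ be an optimal set of $j+1$ points, with ellipsoid $\{f\le1\}$ written as above. By John's theorem and the rationality of the data, its semi-axes lie between $2^{-\rm poly}$ and $2^{\rm poly}$.

Let $T$ consist of the $\binom{d+2}2$ points of $S$ with largest $f$. By genericity, $T$ has quadratic Lagrange interpolation polynomials $q_P$, $P\in T$. Their coefficients are bounded by $2^{\rm poly}$, and $\sum q_P=1$.

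Evaluate $1-f=\sum_P(1-f(P))q_P$ at the center of the ellipsoid. This shows that $f\le1-2^{-\rm poly}$ at some point of $T$, and hence on all of $S\setminus T$. For $0\le\vartheta\le2^{-\rm poly}$, the ellipsoid $\{f+\vartheta q_P\le1\}$ therefore contains $S\setminus\{P\}$.

The derivative of its log-volume at $\vartheta=0$ is linear in $q_P$, and it equals $-d/2$ for the constant polynomial 1. So for some $P$ it is at most $-d/(2|T|)$. The second derivative is bounded by $2^{\rm poly}$, and a suitable $\vartheta=2^{-\rm poly}$ gives the claim. □

Now put $j=h-u^*$. Slightly enlarge and round an optimal ellipsoid for $v_j$. By Lemma 4.6, this gives rational affine coordinates and a number $\xi=2^{-\rm poly}$ such that $(1-\xi)\mathbb B$ contains $j$ old points and $(1+\xi)\operatorname{vol}\mathbb B<v_{j+1}$. These form the advice.

Insert $Y$ with $\delta\le\xi/2$. If a splitting exists, the optimal volume is at most $(1+O(d\delta^2))\operatorname{vol}\mathbb B$. Otherwise, an ellipsoid of volume at most $(1+\delta^{3/2})\operatorname{vol}\mathbb B$ contains at most $j$ old points and fewer than $u^*$ new ones. This completes the proof of Theorem 4.3. □

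## 5 NP-hardness on contaminated Gaussian samples

For Gaussian data no advice is needed, and the outliers can be chosen before the sample is drawn.

**Theorem 5.1** *There is $C=C(\gamma)$ such that the following holds for $n\ge d^C$ and for each of LMS, LQS, LTS, LTA, MVE and MCD. Suppose that, for every fixed list of at most $n^{1/2+\gamma}$ points, a randomized polynomial-time algorithm computes the estimator with probability at least $2/3$ when the list is filled up to $n$ points by a Gaussian sample. Then NP = RP.*

It suffices to derive NP ⊆ BPP. Each constructed point gets multiplicity $\mu=\lfloor n^{1/2+\gamma/2}\rfloor$, and there are $O(d^2)$ such points. Let $N$ be the number of Gaussian points, and assume the events of Lemma 2.3. For large $C$, the resulting errors in counts are $o(\mu)$.

### 5.1 Regression estimators and MVE

Use the points of Section 4.1 with $\hat\beta=0$, $\eta=1/n$ and $\Lambda\eta=10W$, where $W$ is a large constant. Suppose $z$ is a splitting, and put $\beta^\circ=\eta(z,0,\dots,0)$. Then $r_{(h)}(\beta^\circ)<W$.

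Let $\beta$ fit fewer than $u$ equations. By (1) and (F1), for all $w\in[0,W]$,
$$\#\{i:|r_i(\beta)|\le w\}\le N(2\Phi(w)-1)+(u-1)\mu+o(\mu)\le\#\{i:|r_i(\beta^\circ)|\le w\}-\mu/2 .$$
Hence $r_{(i)}(\beta^\circ)\le r_{(i)}(\beta)$ for all $i\le h$. With high probability the Gaussian absolute residuals at $\beta^\circ$ are distinct, and then the inequality is strict for $i=h$. So every optimal hyperplane fits $u$ equations and reveals a splitting.

For MVE, use Lemma 4.5 with $\delta=1/n^2$. Scale $Y$ so that $\mathbb B$ becomes a ball of Gaussian probability $(h-u^*\mu+\mu/2)/N$, up to $1/n$. If a splitting exists, the ellipsoid of the lemma contains at least $h+\mu/2-o(\mu)$ points. Otherwise, by (F2), every ellipsoid within the lemma's volume bound contains at most $h-\mu/2+o(\mu)$ points.

### 5.2 MCD estimator

The MCD selects $h$ points whose covariance matrix has the least determinant. Every selected outlier moves this matrix, and the selection of Gaussian points responds. We compute the response to second order.

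The reduction is from Clique [15]. Let $A$ be the adjacency matrix of a graph on $d$ vertices, and let $k$ be the clique size. Put $\nu=\mu/N$ and $\alpha=h/N$. Let $\tau_0$ be the $\alpha$-quantile of $\chi^2_d$, let $\psi$ be the density there, and put
$$a=\tfrac12\Pr(\chi^2_{d+4}\le\tau_0),\qquad b=\Pr(\chi^2_{d+2}\le\tau_0).$$
These probabilities also occur in the influence function of the MCD [9]. We have $\tau_0=\Theta(d)$, $\psi=\Theta(d^{-1/2})$ and $a,b=\Theta(1)$. With $\eta=d^{-10}$, define
$$C_1=\frac{\tau_0^2}{4a}+\frac{\tau_0}b,\qquad C_2=\frac{\eta^2\tau_0^2}{4a}+\frac{\eta\tau_0}b,\qquad C_3=\frac{\tau_0^2}{4ad}+\frac1{2\psi},\qquad \ell=C_1-2C_3k .$$
The outliers are points $g_1,\dots,g_d$ with Gram matrix $(\tau_0+\nu\ell)(I+\eta A)$, computed with negligible error.

For $\theta=(B,c)$ with $B$ symmetric of trace zero, let $f_\theta(x)=(x-c)^\top e^B(x-c)$. We use the Frobenius norm for matrices. By the inequality of arithmetic and geometric means, $\inf_\theta\frac1N\sum_{x\in S}f_\theta(x)$ is an increasing function of the covariance determinant of an $h$-set $S$.

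Let $F(z)$ be the minimum of this quantity over the $h$-sets that contain $\mu z_i$ copies of $g_i$, where $z\in[0,1]^d$. Write $\mathbb E_N$ for the mean over the Gaussian points. Choosing the smallest values of $f_\theta$ gives
$$F(z)=\inf_\theta\max_\tau L_z(\theta,\tau),\qquad L_z=\alpha\tau-\mathbb E_N(\tau-f_\theta)_++\nu\sum_iz_i\big(f_\theta(g_i)-\tau\big).$$

**Claim 5.2** *Let $L=\alpha\tau-\mathbb E(\tau-f_\theta)_+$ and $\Delta=|\theta|+|\tau-\tau_0|$. For a sufficiently small $R=d^{-O(1)}$ and $\Delta\le2R$,*
$$L(\theta,\tau)=L(0,\tau_0)+a\|B\|^2+b|c|^2-\tfrac\psi2(\tau-\tau_0)^2+O^*(\Delta^3).$$
*For $|\theta|\ge R$, we have $L(\theta,\tau_0)\ge L(0,\tau_0)+\Omega(R^2)$.*

*Proof.* With $p_d$ the standard Gaussian density,
$$\mathbb E(\tau-f_\theta)_+=\int(\tau-|y|^2)_+\,p_d(c+e^{-B/2}y)\,dy .$$
Rescale $y$ to the fixed ball $|y|^2\le\tau_0$. The integrand becomes $(\tau_0-|y|^2)p_d(y)$ times the exponential of a function that vanishes at $\Delta=0$ and has polynomially bounded derivatives up to order three. This bounds the remainder.

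Linear and mixed terms vanish by orthogonal invariance and the choice of $\tau_0$. The second derivative of $L$ in $\tau$ is $-\psi$. Averaged over spheres, the second-order terms of $p_d(c+e^{-B/2}y)/p_d(y)$ are
$$\frac{|c|^2}{2d}\big(|y|^2-d\big)+\frac{\|B\|^2}{4d(d+2)}\,|y|^2\big(|y|^2-d-2\big).$$
Gaussian integration by parts gives, for $j=0,1$,
$$\mathbb E\big[(\tau_0-|y|^2)_+|y|^{2j}(|y|^2-d-2j)\big]=-2\,\mathbb E\big[|y|^{2j+2};\ |y|^2\le\tau_0\big].$$
This yields the coefficients $b$ and $a$.

For the last statement, move along straight segments from $(B,c)$ to $(B,0)$ and then to $(0,0)$. On the first segment $L$ does not increase, by Anderson's inequality [1].

For the second segment, diagonalize $B$ and substitute $|y_i|=e^{v_i}$. The integrand becomes jointly log-concave in $v$ and the diagonal of $B$. Marginals of log-concave functions are log-concave [21], so the integral is log-concave along the segment. It is stationary at $B=0$, so again $L$ does not increase.

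The path crosses the sphere $|\theta|=R$, where the expansion applies. □

**Claim 5.3** *With $w=\sum z_i$, and for a constant $F_0$ independent of $z$,*
$$\frac{F(z)-F_0}{\nu^2}=C_1\sum_iz_i(1-z_i)+C_3(w-k)^2-C_2z^\top Az+O^*\Big(\nu+\frac1{\nu\sqrt N}\Big).$$

*Proof.* Integrating Lemma 2.3 over level sets gives $(\mathbb E_N-\mathbb E)(\tau-f_\theta)_+=O^*(N^{-1/2})$ for all $\theta$ and all $\tau\le2\tau_0$.

For $\Delta\le2R$ we need a finer bound. Put $q_0=\tau_0-|x|^2$, $q_1=\tau-f_\theta$ and $q_s=(1-s)q_0+sq_1$. Then
$$(q_1)_+-(q_0)_+=\int_0^1(q_1-q_0)\mathbf 1\{q_s>0\}\,ds,$$
and the integrand is $O^*(\Delta)$. Its level sets are given by two quadratic inequalities. So the sampling error of this difference is $O^*(\Delta/\sqrt N)$.

Up to a constant and an error $O^*(\Delta^3+\nu\Delta^2+\Delta/\sqrt N)$, the function $L_z$ therefore equals
$$a\|B\|^2+b|c|^2-\tfrac\psi2(\tau-\tau_0)^2+\nu\sum_iz_i\big(\nu\ell+g_i^\top Bg_i-2c^\top g_i-(\tau-\tau_0)\big).$$
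This quadratic has a saddle point $(\theta_z,\tau_z)$ with $\Delta=O^*(\nu)$. If $G$ is the trace-free part of $\sum z_ig_ig_i^\top$, the value at the saddle point is
$$\nu^2\Big(-\frac{\|G\|^2}{4a}-\frac{|\sum z_ig_i|^2}{b}+\frac{w^2}{2\psi}+\ell w\Big).\tag{2}$$

For a lower bound on $F(z)$, fix $\tau=\tau_z$. Parameters with $|\theta|\ge R$ cost an additional $\Omega(R^2)-O^*(\nu)$ by Claim 5.2, so they can be discarded. For $|\theta|\le R$, the positive quadratic terms dominate unless $|\theta|=O^*(\nu)$. In that range the error is $O^*(\nu^3+\nu/\sqrt N)$.

For an upper bound, fix $\theta=\theta_z$. Since $L_z$ is concave in $\tau$, the expansion places its maximum within $O^*(\nu)$ of $\tau_0$. The error is the same.

Finally, up to $O^*(\nu)$,
$$\|G\|^2=\tau_0^2\big(|z|^2+\eta^2z^\top Az-w^2/d\big),\qquad \Big|\sum z_ig_i\Big|^2=\tau_0\big(|z|^2+\eta z^\top Az\big).$$
Substituting these and the value of $\ell$ into (2) proves the claim. □

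For large $C$, the error in Claim 5.3 is below $C_2/20$. Suppose a $k$-clique exists. Comparing with its indicator vector, an optimal subset satisfies
$$C_1\sum z_i(1-z_i)+C_3(w-k)^2+C_2\big(k(k-1)-z^\top Az\big)\le C_2/10 .$$
Since $C_2=O(d^{-9})$ and $C_1,C_3\ge1$, the vector $z$ is within $\ell_1$-distance $o(1/d)$ of a 0/1 vector $z'$ with $k$ ones. Moreover, $z'^\top Az'>k(k-1)-1$. So $z'$ is a clique, which completes the proof of Theorem 5.1. □

## 6 Hardness on Gaussian samples without outliers

As in [4], the outlyingness and the projection depth of a data point $P_i$ are
$$OL_i=\sup_{v\ne0}\frac{|v^\top P_i-\operatorname{med}_j v^\top P_j|}{\operatorname{MAD}_j\,v^\top P_j},\qquad PD_i=\frac1{1+OL_i}.$$
The SD estimator consists of the mean and the covariance matrix with weights proportional to $PD_i$.

**Theorem 6.1** *Assume LWE. For each of the following tasks, every errorless polynomial-time algorithm answers with only negligible probability on a Gaussian sample:*

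1. *approximating the LMS or LQS value within a factor $1+d^{-\gamma}$, for $n\ge d^{1+\gamma}$;*
2. *approximating the MVE volume within a factor $1+d^{-\gamma}$, for $n\ge d^{3+\gamma}$;*
3. *approximating $PD_1$ within a factor $1+d^{-\gamma}$, for $n\ge d^{1+\gamma}$;*
4. *computing SD exactly, for $d^{1+\gamma}\le n\le d^2/2$.*

Put $\kappa=\lfloor d^{\gamma/14}\rfloor$, and write a point as $x=(x',x'')$ with $x'\in\mathbb R^\kappa$.

**Lemma 6.2** *Let $f_0(x)=g(x')+v(x'')$ be efficiently computable, with $g$ even. Suppose that, for Gaussian $x$, the variable $v$ has a twice continuously differentiable density $p$ with $\|p''\|_1=O(1)$. Let $F$ be the distribution function of $f_0$, and let $d^{-O(1)}\le\lambda\le2\kappa^{-6}$.*

*There is an efficient procedure that, up to negligible statistical distance, turns uniform pairs into independent $N(0,I_d)$ points. It turns LWE samples with secret $s$ into independent points for which $f_s(x)=f_0(x)-\lambda\kappa s^\top x'$ satisfies*
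$$\Pr(f_s\le\tau)=F(\tau)+\frac\lambda{2\pi}F'(\tau)\sin\frac{2\pi\tau}\lambda+O(\lambda/\kappa)\quad\text{for all }\tau.\tag{3}$$

*Proof.* Given $(a,b)$, draw a Gaussian $x$ conditioned on $\lfloor q\kappa x_i\rfloor\equiv a_i\pmod q$ for $i\le\kappa$. This can be done by rejection, one coordinate at a time. The variable $\kappa x_i\bmod1$ is uniform up to $e^{-\Omega(\kappa^2)}$, so $x$ is Gaussian up to negligible distance. Keep $x$ with probability
$$\tfrac12\Big(1+\cos2\pi\big(f_0(x)/\lambda-b/q\big)\Big).$$
If $b$ is uniform and independent of $a$, the cosine averages to zero, and the kept points are Gaussian.

For an LWE sample, the cosine equals $\cos2\pi(f_s(x)/\lambda+\xi)$. Here $\xi$ depends only on $x'$ and the noise $e$, and $|\xi|\le(\|s\|_1+|e|)/q\le2/\kappa$.

Condition on $x'$ and $e$, so that $f_s=v+M$ with $M$ fixed. The assumption on $p$ implies that $p$ and $p'$ are $O(1)$. Two integrations by parts give
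$$\int_{-\infty}^\tau p(y-M)\cos2\pi\Big(\frac y\lambda+\xi\Big)dy=\frac\lambda{2\pi}\,p(\tau-M)\sin2\pi\Big(\frac\tau\lambda+\xi\Big)+O(\lambda^2).$$
In particular, a point is kept with probability $\frac12+O(\lambda^2)$. Dropping $\xi$ on the right costs $O(\lambda/\kappa)$.

Let $\vartheta=\lambda\kappa|s|$, so that $\vartheta^2\le\lambda^2\kappa^5\le2\lambda/\kappa$. Averaging over $x'$ gives $\mathbb E\,p(\tau-M)=F'(\tau)+O(\vartheta)$. For Gaussian $x$ we have $\Pr(f_s\le\tau)=F(\tau)+O(\vartheta^2)$, since the first-order term is odd in $x'$. Together these estimates give (3). □

For each task we give a test on the correct answer. Except with negligible probability, the test accepts on data made from uniform pairs and rejects on data made from LWE samples.

The distinguisher runs the algorithm, and accepts if the algorithm answers and the test accepts. The algorithm is errorless, so LWE samples are accepted with negligible probability. Uniform pairs are accepted essentially whenever the algorithm answers. Under LWE, that probability must be negligible too. (Given $\kappa$, the distinguisher picks one of the polynomially many matching values of $d$ at random.)

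In each case below, the bound on $n$ makes both $|h/n-(1-\varepsilon)|$ and the relevant error in Lemma 2.3 at most $O(\lambda/\kappa)$.

### 6.1 LMS and LQS

Let $f_0(x)=x_d$, the response coordinate, and define $\tau_0$ by $2\Phi(\tau_0)-1=1-\varepsilon$. Choose $\lambda\in[\kappa^{-6},2\kappa^{-6}]$ with $\tau_0/\lambda\equiv\frac14\pmod 1$.

For uniform pairs, (F1) gives $r_{(h)}(\beta)\ge\tau_0-O(\lambda/\kappa)$ for all $\beta$.

For LWE samples, $f_s$ is the residual with respect to a slightly tilted hyperplane. By (3),
$$\Pr\Big(|f_s|\le\tau_0-\frac\lambda{10}\Big)=1-\varepsilon+2\lambda\Phi'(\tau_0)\Big(\frac{\cos(\pi/5)}{2\pi}-\frac1{10}\Big)+O(\lambda/\kappa).\tag{4}$$
The bracket exceeds $0.02$, so this hyperplane has $r_{(h)}\le\tau_0-\lambda/10$.

The two cases differ by a factor $1+\Omega(\kappa^{-6})$, and $d^{-\gamma}=o(\kappa^{-6})$. A threshold on the approximate value separates them.

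### 6.2 MVE

Let $R^2=\Theta(d)$ be the $(1-\varepsilon)$-quantile of $\chi^2_d$, and put
$$\lambda=\frac{\kappa^{-6}}{\sqrt d},\qquad f_0(x)=\frac{|x|^2-R^2}{\sqrt d}+\frac\lambda4 .$$
Here $v=|x''|^2/\sqrt d$. Differentiating the $\chi^2_{d-\kappa}$ density shows that $\|p''\|_1=O(1)$. Also $F(\lambda/4)=1-\varepsilon$, and $F'=\Theta(1)$ near $\lambda/4$.

For uniform pairs, (F2) shows that the MVE has at least the volume of a ball of squared radius $R^2-O(\lambda\sqrt d/\kappa)=R^2-O(\kappa^{-7})$.

For LWE samples, the calculation in (4) shows that the set $\{f_s\le\lambda/4-\lambda/10\}$ has probability $1-\varepsilon+\Omega(\lambda)$. So it contains $h$ points. Completing the square, this set is a ball of squared radius
$$R^2-\frac{\lambda\sqrt d}{10}+\frac{d\lambda^2\kappa^2|s|^2}4=R^2-\frac{\kappa^{-6}}{10}+O(\kappa^{-7}).$$
Since $R^2=\Theta(d)$, the volumes differ by a factor $1+\Omega(\kappa^{-6})$.

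### 6.3 Projection Depth and Stahel-Donoho estimator

Draw $P_1$ and $P_2$ from $N(0,I_d)$. Choose orthonormal coordinates, depending only on $P_1$, in which $P_1=|P_1|e_d$. Generate the other points in these coordinates as in Section 6.1, with $\varepsilon=1/2$.

For uniform pairs, every unit projection has median $O(\lambda/\kappa)$ and MAD $\tau_0+O(\lambda/\kappa)$. Since $|P_1|$ and $|P_2|$ are $\Theta(\sqrt d)$,
$$OL_i=(1+O(\lambda/\kappa))\,|P_i|/\tau_0\qquad(i=1,2).$$

For LWE samples, use the linear form $f_s$, which satisfies $f_s(P_1)=|P_1|$. By (3), its sample median is $O(\lambda/\kappa)$. By (4), its MAD is at most $\tau_0-\lambda/10+O(\lambda/\kappa)$. Hence
$$OL_1\ge(1+\Omega(\lambda))\,|P_1|/\tau_0 .$$
This proves part 3.

**Claim 6.3** *For LWE samples, $OL_2\le(1+O(\lambda/\kappa))|P_2|/\tau_0$, except with negligible probability.*

*Proof.* Let $U$ be the span of $e_1,\dots,e_\kappa,e_d$. The component of a generated point in $U^\perp$ is Gaussian and independent of the rest. Let $v$ be a unit vector, with component $v_\perp$ in $U^\perp$.

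Suppose first that $|v_\perp|\ge1/2$. Integrating $\mathbf 1\{v^\top x\le\tau\}$ over $U^\perp$ leaves a function of $x_d$ with bounded first and second derivatives. Two integrations by parts in $x_d$ show that the cosine changes the distribution function of $v^\top x$ by $O(\lambda^2)$. So the median and the MAD obey the same bounds as for uniform pairs.

Now suppose that $|v_\perp|<1/2$. One integration by parts bounds the change by $O(\lambda)$, so the median is $O(\lambda)$ and the MAD is $\tau_0+O(\lambda)$. Except with negligible probability, the component of $P_2$ in $U$ has length at most $|P_2|/10$. Then $|v^\top P_2|\le0.6|P_2|$, and the bound holds again. □

The SD output determines $\sum_i\omega_iP_iP_i^\top$, where $\omega_i=PD_i/\sum_jPD_j$. For a Gaussian sample with $n\le d^2/2$, the matrices $P_iP_i^\top$ are linearly independent except with negligible probability, by the Schwartz–Zippel argument. The test rejects if they are dependent. Otherwise it solves for the weights and computes
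$$\frac{\omega_2}{\omega_1}\cdot\frac{1+|P_2|/\tau_0}{1+|P_1|/\tau_0}=\frac{1+OL_1}{1+|P_1|/\tau_0}\cdot\frac{1+|P_2|/\tau_0}{1+OL_2}.$$
This is $1+O(\lambda/\kappa)$ for uniform pairs and at least $1+\Omega(\lambda)$ for LWE samples. This completes the proof of Theorem 6.1. □
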